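# Total Variation Rates for Riemannian Flow Matching from the Training Loss Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian flow matching (RFM) fits a vector field by least squares to the velocities of geodesics joining noise to data. We prove that a small excess training loss suffices for accurate sampling on every closed Riemannian manifold and for every data distribution. The sampler is an Euler scheme that queries the network at a slightly perturbed time and location. With early stopping, the number of steps and the inverse of the tolerated loss are polynomial in the dimension, a bounded-geometry constant, the inverse stopping gap and the inverse Total Variation (TV) accuracy. No smoothness is assumed of the population field or the learned field. In particular, the result covers tori and $\mathrm{SO}(3)^n$, where the cut locus can make the population field discontinuous. The proof has three ingredients: a Harnack inequality for geodesic interpolation that holds across the cut locus, a bound on the interaction of the jumps created by different data points, and an approximate solution of the sampler's continuity equation given by a local harmonic mean of the density.

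## 1 Introduction

Riemannian flow matching (Chen and Lipman, 2024) trains a generative model on a manifold by regressing a time-dependent vector field on geodesic velocities. Samples are produced by integrating the fitted field. The method needs only exponential and logarithm maps. It is used, for example, for crystals on flat tori (Miller et al., 2024) and for protein frames in $\mathrm{SO}(3)$ (Bose et al., 2024).

For diffusion models, a small training loss is known to give accurate samples in polynomially many steps for essentially arbitrary data. This holds in Euclidean space (Chen et al., 2023a) and on closed manifolds (Xu et al., 2026). For RFM, Guan et al. (2026) proved the first TV bounds. On compact manifolds they assume a $C^2$ population field, and a learned field that approximates it uniformly together with its first derivative. They verify the regularity on spheres for smooth, strictly positive data densities, and they identify the cut locus as the obstacle elsewhere. Indeed, already on the circle the population field can be discontinuous and the Fisher information can be infinite (Example 2.1).

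This raises the question of whether the quantity that RFM minimizes controls the quality of its samples. We show that it does, on every closed manifold, after a small randomization of the Euler step. Training is unchanged, and each step uses one network evaluation. The sampler needs no score, heat kernel or Brownian motion. The data may be singular, and the learned field need only be measurable.

**Related works.** For Euclidean ODE samplers, $L^2$ accuracy alone does not imply TV accuracy (Li et al., 2024). Existing analyses add Jacobian or divergence accuracy (Li et al., 2024, 2025), smoothness of the network (Huang et al., 2025), or noise together with a learned score (Chen et al., 2023b; Albergo et al., 2025). Zhou et al. (2026) treat non-Gaussian sources with a Lipschitz score, using the exact velocity. On manifolds, Durmus et al. (2026) describe geodesic interpolation in terms of the cut time. Cai et al. (2026) avoid the cut locus by changing the coupling, and their endpoint bound is exponential in the Lipschitz constant of the network. To our knowledge, no earlier RFM guarantee is polynomial under the training loss alone.

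The general theory of rough transport equations does not provide such rates. For fields of bounded variation it gives uniqueness (Ambrosio, 2004; Bianchini and Bonicatto, 2020), but such fields can mix superexponentially fast (Bou-Rabee and Cooperman, 2026). We use the fact that the RFM flux is a mixture of geodesic fluxes.

Several of our tools have antecedents:

- Random evaluation points appear in numerical integration (Jentzen and Neuenkirch, 2009) and in optimization (Duchi et al., 2012).
- Mollification errors for transport equations go back to DiPerna and Lions (1989).
- Bounding TV by a continuity-equation residual follows Li et al. (2025) and Guan et al. (2026).
- The cut time is Lipschitz (Itoh and Tanaka, 2001; Li and Nirenberg, 2005), and the conjugate time is semiconcave (Castelpietra and Rifford, 2010). We derive the quantitative estimates of this kind that we need from a normalized two-point function, a device borrowed from Andrews (2012) and Brendle (2015).

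## 2 Basics and Problem Formulation

### 2.1 Riemannian Geometry Basics

Let $(M,g)$ be a smooth, connected, closed manifold of dimension $d$, with distance $d_g$, volume $dV$ and curvature tensor $R$. Put $c=d_g^2/2$.

A vector $\xi\in T_xM$ is *minimizing* if $|\xi|=d_g(x,\mathrm{Exp}_x\xi)$. We write $\mathrm{Log}_xy$ for a measurably chosen minimizing vector from $x$ to $y$. Off the cut locus it is unique and equals $-\mathrm{grad}_x\,c(x,y)$. In general, the negative of any minimizing vector from $x$ to $y$ is a supergradient of $c(\cdot,y)$ at $x$.

A function in coordinates is *semiconcave with constant $C$* if subtracting $C|x|^2$ makes it concave. We write $\|\cdot\|_1$ for the total mass norm of a signed measure, so that $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.

### 2.2 Riemannian Flow Matching

Let $X_0\sim\pi_0$ and $X_1\sim\pi_1$ be independent, and let $\pi_t$ be the law of $X_t=\mathrm{Exp}_{X_0}(t\,\mathrm{Log}_{X_0}X_1)$. The training loss and its minimizer are

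$$
\mathcal L(\hat v)=\int_0^1\mathbb E|\hat v(t,X_t)-\dot X_t|^2dt,
\qquad
v(t,x)=\frac{\mathbb E[\mathrm{Log}_xX_1\mid X_t=x]}{1-t}.
$$

Note that $|v|\le\operatorname{diam}M$.

**Example 2.1.** On $\mathbb R/2\pi\mathbb Z$, let $\pi_0$ be uniform and let $\pi_1$ have equal atoms at $\pm\pi/4$. For $t\in(1/4,3/4)$, $\pi_t$ is the average of the uniform laws on two overlapping arcs. On the three resulting pieces, $v(t,x)=(\bar y-x)/(1-t)$ with $\bar y=-\pi/4,\,0,\,\pi/4$. Both the density and the velocity jump. Outside the arcs, the loss says nothing about $\hat v$.

We sample in logarithmic time $s=-\log(1-t)$, in which the learned velocity is

$$
\hat b(s,x)=e^{-s}\,\hat v(1-e^{-s},x).
$$

Let $\kappa_n$ be the probability density on $\mathbb R^n$ proportional to $(1-|\xi|^2)_+^4$. It is the law of the first $n$ coordinates of a uniform point on $S^{n+9}$.

**Algorithm 1 (dithered Euler sampler).** Choose $0<\delta\le1-T\le\frac12$, an integer $N\geq1$, and $0<\sigma<\min\{\delta,\operatorname{inj}M\}$. Put

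$$
s_*=-\log(1-T),\qquad h=(s_*-\delta)/N,\qquad s_i=\delta+ih.
$$

Draw $Y_0\sim\pi_0$. For $i=0,\dots,N-1$, draw independently $\alpha_i\sim\kappa_1$ and $\xi_i\sim\kappa_d$ on $T_{Y_i}M$, and set

$$
Z_i=\mathrm{Exp}_{Y_i}(\sigma\xi_i),\qquad
Y_{i+1}=\mathrm{Exp}_{Z_i}\big(\mathrm{Log}_{Z_i}Y_i+h\,\hat b(s_i+\sigma\alpha_i,Z_i)\big).
$$

Return $Y_N$, whose law we denote by $\hat\pi_T$.

For $\sigma=0$ this is the usual Euler step. The perturbation only selects the query point: if $\hat b=0$, then $Y_{i+1}=Y_i$.

## 3 Total Variation Rates: Closed Manifolds

**Assumption 1 (Geometry and prior).** The following hold for some $K\ge2$.

1. $\operatorname{diam}M\le K$, $\operatorname{inj}M\ge1/K$, and $\|\nabla^jR\|_{\rm op}\le K$ for $0\le j\le10$.
2. Every Jacobi field $J$ along a minimizing geodesic $[0,1]\to M$ satisfies $|J(\tau)|+|J'(\tau)|\le K(|J(\tau')|+|J'(\tau')|)$ for all $\tau,\tau'\in[0,1]$.
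3. $\pi_0$ has a positive $C^2$ density $p_0$ with $|\nabla\log p_0|\le K$ and $\|\nabla^2\log p_0\|_{\rm op}\le K$.

By compactness, every closed manifold with a positive $C^2$ prior satisfies this assumption. Its only role is to name the constant $K$.

**Assumption 2 (Estimation error).** The field $\hat v$ is Borel measurable, $|\hat v|\le K$, and

$$
\mathcal L(\hat v)-\mathcal L(v)=\int_0^1\mathbb E|\hat v(t,X_t)-v(t,X_t)|^2dt\le\varepsilon^2 .
$$

The bound $|\hat v|\le K$ can be enforced by clipping, which does not increase the error.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for every probability measure $\pi_1$ on $M$, Algorithm 1 satisfies*

$$
\mathrm{TV}(\pi_T,\hat\pi_T)\le2dK^2\delta+\Big(\frac{dK}{\delta}\Big)^{C}\Big(\sigma^{1/20}+\frac{\varepsilon}{\sigma^{23/20}}+\frac{h}{\sigma^{11/5}}\Big).
$$

The four terms come from initialization, dithering, learning and discretization. For $\sigma=\max\{\varepsilon^{5/6},h^{4/9}\}$, the last bracket is at most $2(\varepsilon^{1/24}+h^{1/45})$.

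**Proposition 3.1 (Iteration complexity).** *There is an absolute constant $C'$ with the following property. Let $\varepsilon_{\rm target}\in(0,1)$ and $T\in[\frac12,1)$, and put*

$$
\mathsf N=\Big(\frac{dK}{(1-T)\,\varepsilon_{\rm target}}\Big)^{C'}.
$$

*If Assumptions 1 and 2 hold with $\varepsilon\le1/\mathsf N$, then Algorithm 1, with at most $\mathsf N$ steps and parameters independent of $\pi_1$, achieves*

$$
\mathrm{TV}(\pi_T,\hat\pi_T)\le\varepsilon_{\rm target},
\qquad
W_1(\pi_1,\hat\pi_T)\le K(\varepsilon_{\rm target}+1-T).
$$

*With the uniform prior and standard metrics, one can take $K=O(\sqrt d)$ on $(\mathbb R/2\pi\mathbb Z)^d$, spheres, projective spaces, Grassmannians, $\mathrm{SO}(n)$, and all products of these.*

**Remark 1.** We have not optimized the exponents or computed $C$. Under their stronger hypotheses, Guan et al. (2026) obtain better exponents for the plain Euler scheme. Under Assumption 2 alone, that scheme can have no guarantee, because it sees $\hat v$ only on a null set of times.

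## 4 Proof Sketch and Intermediate Results

Put $\Lambda=dK/\delta$. From now on, $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Lambda^CY$ for an absolute constant $C$. Thus $r\gtrsim1$ means $r\ge\Lambda^{-C}$.

All auxiliary constants are chosen independently of $\sigma$. We may assume $\sigma\le\Lambda^{-C_0}$ for a large absolute constant $C_0$, since otherwise Theorem 1 is trivial. Set

$$
\theta=\sigma^{1/10},\qquad I=[\delta/4,s_*+1],\qquad \mathcal D=[\delta,s_*]\times M.
$$

Points of space-time are written $a=(s,x)$. For functions and fields on space-time, $\nabla$ and $\mathrm{Div}$ include the time variable.

### 4.1 Regularity Across the Cut Locus

Given $X_1=y$, the interpolation in logarithmic time follows the autonomous field $u^y(x)=\mathrm{Log}_xy$. Let $\Omega^y$ be the set of $(s,x)$ with $s>0$ such that $x=\gamma(e^{-s})$ for some minimizing geodesic $\gamma:[0,1]\to M$ starting at $y$. The other endpoint of that geodesic is

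$$
\Psi(s,x)=\mathrm{Exp}_x\big(-(e^s-1)u^y(x)\big).
$$

By change of variables, the conditional density of $X_{1-e^{-s}}$ is

$$
q^y(s,x)=p_0(\Psi)\,|\det d_x\Psi|\ \text{ on }\Omega^y,\qquad q^y=0\ \text{ elsewhere}.
$$

It solves $\partial_sq^y+\operatorname{div}(q^yu^y)=0$ in distributions. Define

$$
q=\int q^y\,\pi_1(dy),\qquad m=\int q^yu^y\,\pi_1(dy).
$$

Since $dt=e^{-s}ds$, Assumption 2 gives

$$
\int_0^\infty\!\!\int_M|q\hat b-m|\,dV\,ds\le\varepsilon. \tag{1}
$$

The density $q^y$ may jump. The first estimate shows that, within a cone of directions, it can only jump downward as time increases.

**Proposition 4.1 (Harnack inequality).** *There is $A$ with $2dK^2\le A\lesssim1$ such that, for all $y$ and all $s,s'\in I$,*

$$
s'-s\ge A\,d_g(x,x')\quad\Longrightarrow\quad q^y(s',x')\le e^{A(s'-s)}q^y(s,x).
$$

This inequality is linear in $q^y$, so it also holds for $q$, whatever the data distribution.

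The second estimate limits how often a smooth curve can cross the jump. Here $\mathrm{Var}_\tau$ denotes the total mass of the distributional derivative in $\tau$.

**Proposition 4.2 (Variation along curves).** *There are $L_0\gtrsim1$ and $C_1\lesssim1$ with the following property. Let $0<\eta\le L\le L_0$ and $\tau_0\in[\delta/2,s_*+\frac12]$. Let $\gamma:[\tau_0,\tau_0+L]\to M$ be a $C^2$ curve whose velocity and covariant acceleration have norm at most $K$. Then, for all $y$,*

$$
\int_{-\eta}^{\eta}\mathrm{Var}_\tau\,q^y(\tau+r,\gamma(\tau))\,dr\lesssim\eta^{1/2}\,q^y(\tau_0-C_1L,\gamma(\tau_0)).
$$

Both propositions are proved in Appendix C.

### 4.2 Continuous Time Approximation

Let $\mathcal J(x,z)=|\det(d\mathrm{Exp}_x)_{\mathrm{Log}_xz}|$, which is symmetric in $x$ and $z$. For $a=(s,x)$ and $a'=(s',z)$, define

$$
\kappa(r,\zeta)=\sigma^{-d-1}\kappa_1(r/\sigma)\kappa_d(\zeta/\sigma),
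\qquad
k(a,a')=\frac{\kappa(s'-s,\mathrm{Log}_xz)}{\mathcal J(x,z)},
$$

with $k=0$ when $d_g(x,z)\ge\sigma$. The kernel $k$ is symmetric, and $k(a,\cdot)$ is the density of the query point of Algorithm 1.

For a function $F$, put $\mathcal SF(a)=\int k(a,a')F(a')\,da'$. For a vector field we use the same formula, after mapping its spatial part to $T_xM$ by $(d\mathrm{Exp}_z)_{\mathrm{Log}_zx}$. To first order in $h$, the mean velocity of the sampler is $\mathcal S\hat b$.

**Proposition 4.3 (Approximate solution).** *There is a positive $C^2$ function $\rho$ on $\mathcal D$ such that:*

1. $\|\rho(s,\cdot)-q(s,\cdot)\|_1\lesssim\sigma$ *for every $s\in[\delta,s_*]$;*
2. $|\nabla^j\rho|\lesssim(\theta\sigma)^{-j}\rho$ *for $j=1,2$;*
3. $\displaystyle\int_{\mathcal D}\big|\partial_s\rho+\operatorname{div}(\rho\,\mathcal S\hat b)\big|\lesssim\theta^{1/2}+\varepsilon\,\theta^{-3/2}\sigma^{-1}$.

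To motivate the construction, consider a flat jump in space-time. The normal component of the flux $(q,m)$ has the same value $\jmath$ on both sides. The normal component of the velocity is therefore $\jmath/q$, and smoothing turns it into $\jmath\,\mathcal S(1/q)$. The density that carries a constant flux with this velocity is the harmonic mean $1/\mathcal S(1/q)$. We use this formula after regularizing $q$ where it is small.

The main remaining error pairs the jump of one component $q^y$ with the derivative of the whole mixture along $\partial_s+u^y$. The jump of $q^y$ is itself carried by the curves of $\partial_s+u^y$. Hence Proposition 4.2, applied along those curves to all other components, controls this error (Lemma B.3).

### 4.3 Discretization Analysis

**Lemma 4.4.** *If $\rho$ satisfies parts 1 and 2 of Proposition 4.3, then*

$$
\|\hat\pi_T-\rho(s_*,\cdot)\|_1\le\|\pi_0-\rho(\delta,\cdot)\|_1+\int_{\mathcal D}\big|\partial_s\rho+\operatorname{div}(\rho\,\mathcal S\hat b)\big|+O\big(h(\theta\sigma)^{-2}\big).
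$$

Conditionally on the query point, one step is a translation in a tangent space. This is why the proof needs neither derivatives of $\hat v$ nor invertibility of an Euler map.

# Appendix

## A Additional Background for Riemannian Geometry

### A.1 Bounded Geometry

We use two standard consequences of Assumption 1(1).

First, in normal coordinates on a ball of radius $\gtrsim1$, we have $g_{ij}=\delta_{ij}+O(|x|^2)$, and the derivatives of $g_{ij}$ up to order $10$ are $O(1)$ (Eichhorn, 1991). These bounds come from differentiating the radial Jacobi equation a fixed number of times. Each resulting term has a bounded number of index contractions, so the constants are polynomial in $d$ and $K$.

Second, $c(\cdot,y)$ is $K$-Lipschitz, and Hessian comparison gives $\operatorname{Hess}c(\cdot,y)\le(1+K^{3/2})g\le K^2g$ everywhere in the support sense. Hence $c(\cdot,y)$ is semiconcave with constant $O(1)$ in each of these charts.

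**Lemma A.1.** *Let $\xi\in T_xM$ be minimizing. In normal coordinates at $x$ and at $\mathrm{Exp}_x\xi$, the map $(x',\xi')\mapsto\mathrm{Exp}_{x'}\xi'$ has derivatives $O(1)$ up to order $5$ on a ball of radius $\gtrsim1$ about $(x,\xi)$.*

**Proof.** Let $E_\tau$ be a parallel orthonormal frame along $\gamma(\tau)=\mathrm{Exp}_x(\tau\xi)$. Write nearby curves as $\mathrm{Exp}_{\gamma(\tau)}(E_\tau\zeta(\tau))$, and put $X=(\zeta,\zeta')$. The geodesic equation becomes

$$
X'=\mathsf A(\tau)X+\mathsf Q(\tau,X),
$$

whose linear part is the Jacobi equation. By the coordinate bounds, on a ball of radius $\gtrsim1$ the $X$-derivatives of $\mathsf Q$ up to order $5$ are $O(1)$. Moreover, $\mathsf Q$ vanishes to second order at $X=0$.

By Assumption 1(2), the propagator of $\mathsf A$ has norm at most $2K$. Let $|X(0)|\le r$, with $r\gtrsim1$ small. Duhamel's formula and a continuity argument give $|X|\le4Kr$ on $[0,1]$. They also bound the propagator of the linearization about $X$ by $4K$.

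Each higher derivative of $X$ with respect to $X(0)$ solves this linearized equation, with a source polynomial in the lower derivatives. Induction on the order proves the claim. ∎

### A.2 Polar Coordinates

Fix $y$ and write $x=\mathrm{Exp}_y(e^l\omega)$ with $|\omega|=1$. Let $p_0\,dV=f(l,\omega)\,dl\,d\omega$, where $f=0$ beyond the cut point. The interpolation translates $l$, so

$$
q^y(s,x)\,dV(x)=f(l+s,\omega)\,dl\,d\omega. \tag{2}
$$

Before the cut point,

$$
\partial_l\log f=\langle\nabla\log p_0,\nabla c(\cdot,y)\rangle+\operatorname{tr}\operatorname{Hess}c(\cdot,y)\le A_0:=2dK^2 .
$$

Thus $e^{-A_0l}f$ is nonincreasing in $l$. Consequently

$$
q^y(s,x)\le e^{A_0s}p_0(x),\qquad \mathrm{TV}(\pi_0,q(s,\cdot))\le1-e^{-A_0s}\le A_0s. \tag{3}
$$

## B Proof of Main Theorem

This appendix uses Propositions 4.1 and 4.2 and Lemma C.1. Their proofs depend only on Appendix A.

### B.1 The Smoothing Operator

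Let $k^\sharp$ be defined like $k$, with exponent $2$ instead of $4$ in $\kappa_1$ and $\kappa_d$. It is symmetric with integral one, and the normalizing constants differ by a factor polynomial in $d$. Near the diagonal, $\mathcal J$ has derivatives $O(1)$ up to order two and equals $1+O(d_g^2)$. Hence $|\nabla\log\mathcal J|\lesssim\sigma$ on the support of $k$. Direct differentiation gives

$$
k+\sigma|\nabla_ak|+\sigma^2|\nabla_a^2k|+\sigma^2|\nabla_ak|^2/k\lesssim k^\sharp. \tag{4}
$$

**Lemma B.1.** *Let $X$ be a bounded space-time vector field and $F$ a Lipschitz function.*

1. $|\mathrm{Div}\,\mathcal SX(a)|\lesssim\int(k+|\nabla_ak|)\,|X|\,da'$.
2. *If $\mathrm{Div}X$ is bounded, then $\mathrm{Div}\,\mathcal SX=\mathcal S\,\mathrm{Div}X+O(\sigma\mathcal S|X|)$.*
3. *In normal coordinates centered at $a$, with integrals taken componentwise,*

$$
\mathcal SX(a)=\int kX\,da'+O(\sigma\mathcal S|X|),\qquad d\mathcal SF(a)=\int k\,dF\,da'+O(\sigma\mathcal S|F|).
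$$

**Proof.** In normal coordinates at $z$, the transported vector is constant in $x$, and the volume density is $\mathcal J$. Therefore

$$
\mathrm{Div}\,\mathcal SX(a)=\int\frac{X(a')\cdot(\partial\kappa)(s-s',\mathrm{Log}_zx)}{\mathcal J(x,z)}\,da', \tag{5}
$$

where $\partial\kappa$ is the Euclidean gradient. This gives part 1.

The function $\kappa$ is radial in space, and $\mathrm{grad}_z\,c(x,z)=-\mathrm{Log}_zx$. So the integrand of (5) equals $-d_{a'}k[X]+O(\sigma k|X|)$. Integration by parts gives part 2.

In normal coordinates at $x$, the transport map is $\mathrm{Id}+O(\sigma)$. Also $da'=\mathcal J\,d\zeta\,ds'$ and $d_ak=-\partial\kappa/\mathcal J+O(\sigma k)$. Euclidean integration by parts gives part 3. ∎

### B.2 A Regularized Path

**A slowly varying majorant.** Put $\operatorname{dist}(a,a')=|s-s'|+d_g(x,x')$, and set

$$
L_1=\frac{\delta}{4A^2},\qquad A_1=\frac{A_0(s_*+1)+K^2}{L_1}.
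$$

On the slab $[\delta/2,s_*+1]\times M$, define

$$
P(a)=\sup_{a'}e^{-A_1\operatorname{dist}(a,a')}q(a'),
$$

with the supremum over the same slab. Then $P\ge q$, $P>0$, and $\log P$ is $A_1$-Lipschitz.

By Proposition 4.1, points within distance $L_1$ of $a$ contribute at most $2q(s-AL_1,x)$. By (3) and Assumption 1(3), all other points contribute at most $p_0(x)$. Hence

$$
\int_MP(s,x)\,dV\le3. \tag{6}
$$

**Oscillation.** Call $a$ and $a'$ *neighbors* if $|s-s'|\le2\sigma$ and $d_g(x,x')\le2\sigma$. Any two points in the support of $k(a,\cdot)$ are neighbors. Put $\eta=100A\sigma$ and

$$
\Delta^y(s,x)=e^{2A\eta}q^y(s-\eta,x)-e^{-2A\eta}q^y(s+\eta,x),\qquad \Delta=\int\Delta^y\,\pi_1(dy).
$$

Let $a'$ be a neighbor of $a$ and let $0\le r\le81A\sigma$. By Proposition 4.1, $q^y(s'-r,x')$ lies between the two terms defining $\Delta^y(a)$. Thus any two such values differ by at most $\Delta^y(a)$. Moreover,

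$$
\int_M\Delta^y\,dV=2\sinh(2A\eta)\lesssim\sigma. \tag{7}
$$

**Random delay.** Let $\nu$ be the law of $4A\sigma j+\sigma^2\upsilon$. Here $\upsilon$ is uniform on $[0,1]$, and the independent integer $j\in\{0,\dots,20\}$ has probabilities $c_j\propto\theta^j$. Define

$$
\tilde q^y(s,x)=\int q^y(s-r,x)\,\nu(dr),\qquad
\tilde q=\int\tilde q^y\,\pi_1(dy),\qquad
\tilde m=\int\tilde q^yu^y\,\pi_1(dy),
$$

and

$$
\bar q=\tilde q+\sigma^2P,\qquad B=(\bar q,\tilde m).
$$

Because $u^y$ is autonomous, delays preserve the continuity equation. Hence

$$
\mathrm{Div}B=\sigma^2\partial_sP,\qquad|B|\le2K\bar q. \tag{8}
$$

Averaging over $\upsilon$ makes $\tilde q$ Lipschitz in $s$. It inherits the Harnack inequality, so it is Lipschitz in $x$ too. Let $\mathcal D'=[\delta-\sigma,s_*+\sigma]\times M$. On $\mathcal D'$ we have $\bar q\le3P$.

**Lemma B.2.** *For neighbors $a,a'\in\mathcal D'$ we have $\bar q(a')\le4\theta^{-1}\bar q(a)$. For every $\beta>0$,*

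$$
\int_{\mathcal D'\cap\{\bar q<\beta P\}}|\nabla\bar q|\lesssim\beta .
$$

*In particular, $\int_{\mathcal D'}|\nabla\bar q|\lesssim1$.*

**Proof.** Write $\tilde q=\sum_jc_jq_j$, where $q_j(a)=\mathbb E\,q(s-4A\sigma j-\sigma^2\upsilon,x)$. For $j<20$, Proposition 4.1 gives $q_j(a')\le2q_{j+1}(a)$, and $c_j=c_{j+1}/\theta$. Also $c_{20}\le\sigma^2$, and both $q_{20}(a')$ and $P(a')$ are at most $2P(a)$. Therefore

$$
\bar q(a')\le2\theta^{-1}\tilde q(a)+4\sigma^2P(a),
$$

which proves the first claim.

The Harnack inequality gives $|\nabla_x\tilde q|\le A(A\tilde q-\partial_s\tilde q)$ almost everywhere. Together with $|\nabla P|\lesssim P$, this yields $|\nabla\bar q|\lesssim A_2\bar q-\partial_s\bar q$ for some $A_2\lesssim1$.

Let $\chi=\min\{\bar q/P,\beta\}$. Almost everywhere,

$$
\mathbf 1_{\{\bar q<\beta P\}}(A_2\bar q-\partial_s\bar q)=-P\,\partial_s\chi+O(\beta P).
$$

Integrate by parts in $s$, and use $0\le\chi\le\beta$, $|\partial_sP|\lesssim P$ and (6). The last claim is the case $\beta=4$. ∎

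### B.3 Interaction of Jumps

Let $U^y=\partial_s+u^y$.

**Lemma B.3.** *For every $y$,*

$$
\int_{\mathcal D'}\Delta^y\,\frac{|U^y\tilde q|}{P}\lesssim\sigma^{1/2}.
$$

**Proof.** Interpret $|U^y\tilde q|$ as the upper absolute derivative along the flow of $U^y$. This is defined everywhere off the cut locus of $y$, and it agrees almost everywhere with the usual derivative. Put $G=\mathbf 1_{\mathcal D'}|U^y\tilde q|/P$.

By Section A.2, $\mu_\omega=2Af-\partial_lf$ is a nonnegative measure in $l$. It is supported at or before the cut point, and $\int\mu_\omega(\mathbb R)\,d\omega=2A$. By (2),

$$
\Delta^y(s,x)\,dV(x)\le e^{2A\eta}\,\mu_\omega([l+s-\eta,l+s+\eta])\,dl\,d\omega.
$$

Write $l+s=l'+r$ and $\tau=s-r$. Fubini's theorem gives

$$
\int\Delta^yG\le2\int d\omega\int\mu_\omega(dl')\int_{-\eta}^{\eta}dr\int G(\tau+r,\gamma(\tau))\,d\tau, \tag{9}
$$

where $\gamma(\tau)=\mathrm{Exp}_y(e^{l'-\tau}\omega)$. This is an integral curve of $u^y$, with velocity and covariant acceleration at most $K$. Along it, $|U^y\tilde q|=|\frac d{d\tau}\tilde q(\tau+r,\gamma(\tau))|$ for almost every $\tau$.

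Choose $L\gtrsim1$ with $L\le L_0$, $C_1L\le\delta/4$ and $A_1(C_1+K+3)L\le1$. Cover the range of $\tau$ by $O(1)$ intervals $[\tau_0,\tau_0+L]$. On each of them, $P(\tau+r,\gamma(\tau))\ge P(\tau_0,\gamma(\tau_0))/e$.

The variation of a mixture is at most the mixture of the variations. Apply Proposition 4.2 to each component $q^{y'}$ and each delay $r'$, and average. This gives

$$
\int_{-\eta}^{\eta}\mathrm{Var}_\tau\,\tilde q(\tau+r,\gamma(\tau))\,dr
\lesssim\eta^{1/2}\int q(\tau_0-r'-C_1L,\gamma(\tau_0))\,\nu(dr')
\lesssim\eta^{1/2}P(\tau_0,\gamma(\tau_0)).
$$

Hence the inner double integral in (9) is $O(\sigma^{1/2})$, uniformly in $l'$ and $\omega$. ∎

### B.4 Proof of Proposition 4.3

Set

$$
W=1/\bar q,\qquad V=WB=(1,\tilde m/\bar q),\qquad \rho=1/\mathcal SW .
$$

The value $\rho(a)$ lies between the extreme values of $\bar q$ on the support of $k(a,\cdot)$. Hence $|\rho-q|\le\Delta+2\sigma^2P$, and (6) and (7) give part 1.

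By Lemma B.2,

$$
\rho(a)W(a')\le4/\theta\qquad\text{whenever }k(a,a')>0. \tag{10}
$$

With (4), this gives $|\nabla^j\mathcal SW|\lesssim\theta^{-1}\sigma^{-j}\mathcal SW$ for $j=1,2$, and part 2 follows.

For part 3, write

$$
\partial_s\rho+\operatorname{div}(\rho\,\mathcal S\hat b)=\mathrm{Div}(\rho\,\mathcal SV)+\mathrm{Div}(\rho\,\mathcal SX),
\qquad X=\big(0,\,W(\bar q\hat b-\tilde m)\big).
$$

**The population term.** We show that

$$
\int_{\mathcal D}|\mathrm{Div}(\rho\,\mathcal SV)|\lesssim\theta. \tag{11}
$$

Work in normal coordinates at $a$. The vector $\bar B=\rho\int kWB\,da'$ is a convex combination of values of $B$ on the support of $k(a,\cdot)$, and $|\bar B|\lesssim\rho$. Since $|V|\le2K$, Lemma B.1 gives

$$
\mathrm{Div}\,\mathcal SV=\mathcal S\big(W\,\mathrm{Div}B+dW[B]\big)+O(\sigma),
$$

$$
d\mathcal SW=\int k\,dW\,da'+O(\sigma/\rho),\qquad \rho\,\mathcal SV=\bar B+O(\sigma\rho).
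$$

Substitute these into $\mathrm{Div}(\rho\,\mathcal SV)=\rho\,\mathrm{Div}\,\mathcal SV-\rho\,d\mathcal SW[\rho\,\mathcal SV]$. We obtain

$$
\mathrm{Div}(\rho\,\mathcal SV)=\rho\,\mathcal S(W\,\mathrm{Div}B)+\rho\int k\,dW(a')[B(a')-\bar B]\,da'+O\big(\sigma\rho+\sigma\rho^2\mathcal S|\nabla W|\big). \tag{12}
$$

We bound $|d\bar q(a')[B(a')-B(a'')]|$ in two ways, for $a',a''$ in the support of $k(a,\cdot)$. Functions without arguments are evaluated at $a'$.

First, Lemma B.2 and (8) bound it by $O(\Xi_1)$, where

$$
\Xi_1=\theta^{-1}\bar q\,|\nabla\bar q| .
$$

Second, decompose

$$
\begin{aligned}
B(a')-B(a'')={}&\int\big(\tilde q^y(a')-\tilde q^y(a'')\big)U^y(a')\,\pi_1(dy)\\
&+\int\tilde q^y(a'')\big(U^y(a')-U^y(a'')\big)\,\pi_1(dy)
+\sigma^2\big(P(a')-P(a'')\big)\partial_s .
\end{aligned}
$$

If $\tilde q^y(a'')>0$, then by Lemma C.1 the field $u^y$ is $O(1)$-Lipschitz on a ball of radius $\gtrsim1$ about $x''$. So the second line is $O(\sigma\theta^{-1}\bar q)$. In the first line, the difference of densities is at most $\Delta^y$. Also $d\bar q[U^y]=U^y\tilde q+O(\bar q)$. This gives the bound $O(\Xi_2)$, where

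$$
\Xi_2=\int\Delta^y\,|U^y\tilde q|\,\pi_1(dy)+\bar q\,\Delta+\sigma\theta^{-1}\bar q\,|\nabla\bar q| .
$$

Let $\Xi=\min\{\Xi_1,\Xi_2\}$. Use $\Xi_1$ on $\{\bar q<\theta^3P\}$ and $\Xi_2$ on its complement. By Lemmas B.2 and B.3 and (7),

$$
\int_{\mathcal D'}\frac{\Xi}{\bar q}\lesssim\theta^{-1}\theta^3+\theta^{-3}\sigma^{1/2}+\sigma+\sigma\theta^{-1}\lesssim\theta^2 .
$$

Since $dW=-d\bar q/\bar q^{\,2}$, equations (8), (10) and (12) give

$$
|\mathrm{Div}(\rho\,\mathcal SV)|\lesssim\mathcal S\Big(\theta^{-1}\sigma^2P+\theta^{-1}\frac{\Xi}{\bar q}+\sigma\theta^{-2}\big(\bar q+|\nabla\bar q|\big)\Big).
$$

The kernel $k$ has integral one in each variable, so integration over $\mathcal D$ proves (11).

**The estimation term.** We have

$$
|\bar q\hat b-\tilde m|\le|q\hat b-m|+K\sigma^2P+2K\int|\tilde q^y-q^y|\,\pi_1(dy).
$$

Delays with $j\ge1$ have total probability at most $\theta$. Hence, for a neighbor $a'$ of $a$,

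$$
|\tilde q^y-q^y|(a')\le\mathbb E\,|q^y(s'-\sigma^2\upsilon,x')-q^y(s',x')|+\theta\,\Delta^y(a).
$$

The first term on the right has spatial integral at most $2A\sigma^2$. Indeed, $q^y(s',\cdot)\le e^{Ar}q^y(s'-r,\cdot)$, and both are probability densities. Together with (1) and (6), this shows that

$$
|X(a')|\lesssim W(a')\big(e(a')+\theta\Delta(a)\big)
$$

for a function $e\ge0$ with $\int_{\mathcal D'}e\lesssim\varepsilon+\sigma^2$.

By Cauchy–Schwarz, (4) and (10),

$$
|\nabla\log\rho|\le\rho\int|\nabla_ak|\,W\,da'
\le\rho\Big(\int\frac{|\nabla_ak|^2}{k}\,da'\Big)^{1/2}(\mathcal SW^2)^{1/2}
\lesssim\theta^{-1/2}\sigma^{-1}.
$$

Put $\tilde k=|\nabla_ak|+(1+|\nabla\log\rho(a)|)\,k$. Then both $\rho\int\tilde kW\,da'$ and $\int_{\mathcal D}\tilde k\,da$ are $O(\theta^{-1/2}\sigma^{-1})$.

Lemma B.1(1) gives $|\mathrm{Div}(\rho\,\mathcal SX)|\lesssim\rho\int\tilde k|X|\,da'$. Using (10) for the term with $e$ and (7) for the term with $\Delta$, we get

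$$
\int_{\mathcal D}|\mathrm{Div}(\rho\,\mathcal SX)|
\lesssim\frac{\varepsilon+\sigma^2}{\theta^{3/2}\sigma}+\frac{\theta^{1/2}}{\sigma}\int_{\mathcal D}\Delta
\lesssim\frac{\varepsilon}{\theta^{3/2}\sigma}+\theta^{1/2}.
$$

With (11), this proves part 3. ∎

### B.5 Proof of Lemma 4.4

Let $Q_i$ be the Markov kernel of step $i$, and start that step from the measure $\rho_i\,dV$, where $\rho_i=\rho(s_i,\cdot)$. By the symmetry of $\mathcal J$, the pair $(Z_i,\mathrm{Log}_{Z_i}Y_i)=(z,\zeta)$ has density

$$
f_z(\zeta)=\rho_i(\mathrm{Exp}_z\zeta)\,\sigma^{-d}\kappa_d(\zeta/\sigma)
$$

with respect to $dV(z)\,d\zeta$.

Given the query $(s',z)$, the step translates $\zeta$ by the fixed vector $hb$, where $b=\hat b(s',z)$. Taylor's formula in $L^1(T_zM)$ gives

$$
\big\|f_z(\cdot-hb)-f_z+h\,b\cdot\partial f_z\big\|_1\le\tfrac12h^2K^2\|\partial^2f_z\|_1 .
$$

Bound $\partial^2f_z$ using part 2 of Proposition 4.3, and reverse the change of variables. Since $\int\rho_i\,dV\lesssim1$ by part 1, we find $\int\|\partial^2f_z\|_1\,dV(z)\lesssim(\theta\sigma)^{-2}$.

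Now push forward by $\mathrm{Exp}_z$, which does not increase $\|\cdot\|_1$, and integrate over the query. The zeroth-order term gives $\rho_i$. By the coordinate formula for the divergence, the first-order term gives $h\operatorname{div}(\rho\,\mathcal S\hat b)$ at time $s_i$. Therefore

$$
\big\|\rho_iQ_i-\rho_i+h\operatorname{div}(\rho\,\mathcal S\hat b)(s_i,\cdot)\big\|_1\lesssim h^2(\theta\sigma)^{-2}.
$$

By (4), (5) and part 2, $|\partial_s\operatorname{div}(\rho\,\mathcal S\hat b)|\lesssim(\theta\sigma)^{-2}\rho$. Hence

$$
\|\rho_iQ_i-\rho_{i+1}\|_1\le\int_{s_i}^{s_{i+1}}\big\|\partial_s\rho+\operatorname{div}(\rho\,\mathcal S\hat b)\big\|_1\,ds+O\big(h^2(\theta\sigma)^{-2}\big).
$$

Markov kernels contract $\|\cdot\|_1$, so these errors add. Since $Nh\le s_*\lesssim1$, the lemma follows. ∎

### B.6 Main Theorem and Iteration Complexity

**Proof of Theorem 1.** The density of $\pi_T$ is $q(s_*,\cdot)$. Lemma 4.4, Proposition 4.3 and (3) give

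$$
\mathrm{TV}(\pi_T,\hat\pi_T)\le A_0\delta+O\big(\sigma+\theta^{1/2}+\varepsilon\theta^{-3/2}\sigma^{-1}+h\theta^{-2}\sigma^{-2}\big).
$$

Substitute $A_0=2dK^2$ and $\theta=\sigma^{1/10}$. ∎

**Proof of Proposition 3.1.** Let $C\ge1$ be as in Theorem 1, and choose

$$
\delta=\min\Big\{1-T,\frac{\varepsilon_{\rm target}}{4dK^2}\Big\},\qquad
\sigma=\Big(\frac{\varepsilon_{\rm target}}{6\Lambda^{C}}\Big)^{20},\qquad
N=\lceil s_*\sigma^{-9/4}\rceil .
$$

For large $C'$ we have $N\le\mathsf N$ and $\varepsilon\le\sigma^{6/5}$. Each term in the last bracket of Theorem 1 is then at most $\sigma^{1/20}$, which gives the TV bound. The $W_1$ bound follows from $W_1\le K\cdot\mathrm{TV}$ and $d_g(X_T,X_1)\le K(1-T)$.

The listed manifolds are symmetric spaces of nonnegative curvature, so $\nabla R=0$. Their curvature and inverse injectivity radius are bounded by absolute constants, and their diameter is at most an absolute constant times $\sqrt d$.

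In a parallel frame, the Jacobi equation is $J''=-\mathsf RJ$ with $\mathsf R$ constant and $0\preceq\mathsf R\preceq\|R\|_{\rm op}(\operatorname{diam}M)^2\,\mathrm{Id}$. Solving it with sines and cosines gives Assumption 1(2) with constant $2+\|R\|_{\rm op}^{1/2}\operatorname{diam}M$. ∎

## C Cut Locus Regularity Results

We use the following elementary fact. For $\lambda>0$, the global minimizers of

$$
w\mapsto c(w,y)+c(w,z)/\lambda
$$

are exactly the points $\gamma(1/(1+\lambda))$, where $\gamma:[0,1]\to M$ is a minimizing geodesic from $y$ to $z$. This follows from the triangle and Cauchy–Schwarz inequalities.

### C.1 Interior Points of Minimizing Geodesics

**Lemma C.1.** *Let $(s,x)\in\Omega^y$ with $s\in I$, and let $z=\Psi(s,x)$. There are $r_1,r_2\gtrsim1$ such that the following hold for $x'\in B(x,r_1)$ and $y'\in B(y,r_1)$, in normal coordinates at $x$ and $y$.*

1. *The minimizing vector from $x'$ to $y'$ is unique. It is the only vector within $r_2$ of $\mathrm{Log}_xy$ that $\mathrm{Exp}_{x'}$ maps to $y'$.*
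2. *The inverse of $d\mathrm{Exp}_{x'}$ at this vector is $O(1)$. So are the derivatives of $\mathrm{Log}_{x'}y'$ and of $c(x',y')$ up to order $4$.*

*The same statements hold with $z$ in place of $y$.*

**Proof.** Put $\lambda=e^s-1$, so that $\lambda\lesssim1$ and $1/\lambda\lesssim1$. The point $x$ is interior to a minimizing geodesic, so it lies in neither $\mathrm{Cut}(y)$ nor $\mathrm{Cut}(z)$. It minimizes $c(\cdot,y)+c(\cdot,z)/\lambda$, and both summands are semiconcave. With $\xi=\mathrm{Log}_xy$, it follows that

$$
|c(w,y)-c(x,y)+\xi\cdot w|\lesssim|w|^2 \tag{13}
$$

in normal coordinates at $x$. In particular, $\operatorname{Hess}_xc(\cdot,y)=O(1)$.

Let $J$ be a Jacobi field along the geodesic from $y$ to $x$, with $J(0)=0$. Then $J'(1)=\operatorname{Hess}_xc(\cdot,y)J(1)$, so Assumption 1(2) gives $|J'(0)|\lesssim|J(1)|$. Thus $(d\mathrm{Exp}_y)_{\mathrm{Log}_yx}$ has inverse $O(1)$, and so does its adjoint $(d\mathrm{Exp}_x)_\xi$.

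By Lemma A.1 and the inverse function theorem, $(x',\xi')\mapsto(x',\mathrm{Exp}_{x'}\xi')$ is injective for $|x'|,|\xi'-\xi|\le r_2$, with $r_2\gtrsim1$. Its inverse has derivatives $O(1)$ up to order $4$.

It remains to show that every minimizing vector $\xi'$ from $x'$ to $y'$ lies in this region. We have $|c(\cdot,y')-c(\cdot,y)|\le Kr_1$, and $-\xi'$ is a supergradient of $c(\cdot,y')$ at $x'$. For a unit vector $e$ and $w=x'+\sqrt{r_1}\,e$, equation (13) and semiconcavity give

$$
-\sqrt{r_1}\,\xi\cdot e-O(r_1)\le c(w,y')-c(x',y')\le-\sqrt{r_1}\,\xi'\cdot e+O(r_1).
$$

Hence $|\xi'-\xi|\lesssim\sqrt{r_1}$, which is less than $r_2$ for a suitable $r_1\gtrsim1$. Finally, $c(x',y')=|\mathrm{Log}_{x'}y'|^2/2$. The argument for $z$ is identical. ∎

### C.2 Local Form of the Conditional Density

**Lemma C.2.** *There are $r_0,c_0\gtrsim1$ with the following property. Let $(s_0,x_0)\in\Omega^y$ with $s_0\in I$, and use normal coordinates at $x_0$. On the box $\{|s-s_0|\le r_0,\ |x|\le r_0\}$,*

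$$
\Omega^y=\{\varphi\ge0\},\qquad q^y=\Phi\,\det H\;\mathbf 1_{\{\varphi\ge0\}},
$$

*where $\Phi>0$, the matrix $H$ is symmetric, and:*

1. *$\log\Phi$, $H$ and $\varphi$ are Lipschitz, and $\varphi$ is semiconcave, all with constants $O(1)$;*
2. *$H\succeq0$ on $\{\varphi\ge0\}$;*
3. *for $s<s'$,*

$$
\varphi(s',x)\le\varphi(s,x)-c_0(s'-s),\qquad H(s',x)\preceq H(s,x)-c_0(s'-s)\,\mathrm{Id}.
$$

**Proof.** Write $\lambda=e^s-1$ and $z=\Psi(s,x)$. Choose $r_0\gtrsim1$ small, with $r_0\le\min\{r_1,\delta\}/8$. By Lemmas A.1 and C.1, on the box $z$ has derivatives $O(1)$ up to order two and stays within $r_1$ of $\Psi(s_0,x_0)$. Moreover, $\mathrm{Log}_xz=-\lambda u^y(x)$ there. Define

$$
\Gamma(s,x,w)=c(w,y)+c(w,z)/\lambda,\qquad G(s,x,w)=\Gamma(s,x,w)-\Gamma(s,x,x).
$$

The point $w=x$ is critical for $\Gamma(s,x,\cdot)$. By the fact stated at the start of this appendix, $(s,x)\in\Omega^y$ if and only if $G(s,x,\cdot)\ge0$ on $M$.

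*The Jacobian.* Let $H(s,x)=\partial_w^2\Gamma(s,x,x)$. This matrix is $O(1)$-Lipschitz and is positive semidefinite on $\Omega^y$. Differentiating the critical point equation in $x$ gives

$$
d_x\Psi=\lambda\,(d\mathrm{Exp}_x)_{\mathrm{Log}_xz}\;g^{-1}H,
$$

which is the factorization of Cordero-Erausquin et al. (2001). So we may take

$$
\Phi=p_0(z)\,\lambda^d\,\frac{|\det(d\mathrm{Exp}_x)_{\mathrm{Log}_xz}|}{\det(g_{ij}(x))}.
$$

By Lemmas A.1 and C.1 and Assumption 1(3), $\log\Phi$ is $O(1)$-Lipschitz.

*The support.* Let $\varphi$ be the infimum of the two families of functions

$$
\frac{G(s,x,x+\zeta)}{|\zeta|^2}\quad(0<|\zeta|\le r_1/2),
\qquad
G(s,x,w)\quad(d_g(w,x_0)\ge r_1/4).
$$

Together they test every $w\ne x$, so $\Omega^y=\{\varphi\ge0\}$ on the box.

With $e=\zeta/|\zeta|$, a member of the first family equals

$$
\int_0^1(1-\tau)\,\partial_w^2\Gamma(s,x,x+\tau\zeta)[e,e]\,d\tau .
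$$

By Lemma C.1, its $C^2$ norm in $(s,x)$ is $O(1)$, uniformly in $\zeta$.

Members of the second family are Lipschitz and semiconcave with constants $O(1)$. This is because $c(w,\cdot)$ has these properties, $1/\lambda$ is positive, and $z$, $1/\lambda$ and $\Gamma(s,x,x)$ have $C^2$ norms $O(1)$. Both properties pass to the infimum.

*Monotonicity.* Fix $x$ and $w$. Let $\dot z=dz/d\lambda$, so that $\mathrm{Log}_zx=-\lambda\dot z$ and $c(x,z)/\lambda=\lambda|\dot z|^2/2$, with $|\dot z|$ constant. The function $G$ is Lipschitz in $\lambda$. At every point of differentiability,

$$
\partial_\lambda G=-\frac{\langle\mathrm{Log}_zw,\dot z\rangle}{\lambda}-\frac{|\mathrm{Log}_zw|^2}{2\lambda^2}-\frac{|\dot z|^2}{2}
=-\frac{|\mathrm{Log}_zw-\mathrm{Log}_zx|^2}{2\lambda^2}.
$$

By Lemma A.1, $\mathrm{Exp}_z$ is $O(1)$-Lipschitz on a ball of radius $\gtrsim1$ about $\mathrm{Log}_zx$. Since also $d_g\le K$, we get $|\mathrm{Log}_zw-\mathrm{Log}_zx|\gtrsim d_g(w,x)$ for every $w$. Hence

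$$
-\partial_sG\gtrsim d_g(w,x)^2 .
$$

So every member of both families decreases in $s$ at a rate at least some $c_0\gtrsim1$. Taking the infimum proves the claim for $\varphi$. Letting $\zeta\to0$ in the first family proves it for $H$. ∎

### C.3 Proof of Proposition 4.1

We may assume $q^y(s',x')>0$. Join $(s,x)$ to $(s',x')$ by moving along a minimizing geodesic at constant speed. By subdividing and working backward in time, it suffices to treat $s'-s\le r_0$.

Apply Lemma C.2 at $(s',x')$, and let $\ell\lesssim1$ bound its Lipschitz constants. Take $A=\max\{A_0,\ell/c_0,2\ell\}$. Since $d_g(x,x')\le(s'-s)/A$, part 3 of the lemma gives

$$
\varphi(s,x)\ge\varphi(s',x')\ge0,\qquad H(s,x)\succeq H(s',x')\succeq0 .
$$

Also $\Phi(s',x')\le e^{A(s'-s)}\Phi(s,x)$. The determinant is monotone on positive semidefinite matrices, so the inequality follows. ∎

### C.4 Proof of Proposition 4.2

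Let $\Sigma=\{(\tau+r,\gamma(\tau)):\tau\in[\tau_0,\tau_0+L],\ |r|\le\eta\}$. If $\Sigma$ misses $\Omega^y$, there is nothing to prove. Otherwise apply Lemma C.2 at some $a_0=(s_0,x_0)\in\Sigma\cap\Omega^y$. On $\Sigma$ we have $|s-s_0|\le3L$ and $|x|\le KL$. Throughout, $L_0\gtrsim1$ is taken small enough.

*The continuous factor.* Let $\lambda_1,\dots,\lambda_d$ be the ordered eigenvalues of $H$, and put $F=\Phi\prod_j(\lambda_j)_+$. Then $q^y=F\,\mathbf 1_{\{\varphi\ge0\}}$.

The eigenvalues are $O(1)$-Lipschitz. So there is $\beta=C_2L$, with $1\le C_2\lesssim1$, such that $\lambda_j\le\lambda_j(a_0)+\beta$ on $\Sigma$ and $\mathrm{Var}_\tau\lambda_j\le\beta$ for each $r$. Since $\lambda_j(a_0)\ge0$, the product rule and Lemma C.2(3) give

$$
\sup_\Sigma F+\mathrm{Var}_\tau F\lesssim\Phi(a_0)\det\big(H(a_0)+\beta\,\mathrm{Id}\big)\lesssim q^y(s_0-\beta/c_0,x_0).
$$

Put $C_1=1+C_2/c_0+AK$. Proposition 4.1 then yields

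$$
\sup_\Sigma F+\mathrm{Var}_\tau F\lesssim q^y(\tau_0-C_1L,\gamma(\tau_0)). \tag{14}
$$

*The indicator.* For $|x|\le KL$ we have $\varphi(s_0-r_0,x)>0$. Define

$$
\mathsf T(x)=\max\{s\in[s_0-r_0,s_0+r_0]:\varphi(s,x)\ge0\}.
$$

By Lemma C.2(3), if $\varphi(s,x)\ge-\epsilon$ with $\epsilon\ge0$, then $\mathsf T(x)\ge s-\epsilon/c_0$. Applying this at $(\mathsf T(x'),x)$ shows that $\mathsf T$ is $O(1)$-Lipschitz. Applying it at the midpoint of $(\mathsf T(x),x)$ and $(\mathsf T(x'),x')$, with the semiconcavity of $\varphi$, shows that $\mathsf T$ is semiconcave with constant $O(1)$.

Hence $\psi(\tau)=\mathsf T(\gamma(\tau))-\tau$ is Lipschitz and semiconcave with constants $O(1)$. In particular, $\sup|\psi'|+\mathrm{Var}_\tau\psi'\lesssim1$. On $\Sigma$, the condition $\varphi\ge0$ reads $\psi(\tau)\ge r$.

Let $\chi=\max\{-\eta,\min\{\psi,\eta\}\}$. Integration by parts gives

$$
\int|\chi'|^2d\tau=\int\chi'\psi'\,d\tau\le\eta\big(2\sup|\psi'|+\mathrm{Var}_\tau\psi'\big)\lesssim\eta .
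$$

By the coarea formula and Cauchy–Schwarz,

$$
\int_{-\eta}^{\eta}\mathrm{Var}_\tau\mathbf 1_{\{\psi\ge r\}}\,dr=\int|\chi'|\,d\tau\lesssim\eta^{1/2}. \tag{15}
$$

Finally,

$$
\mathrm{Var}_\tau\,q^y(\tau+r,\gamma(\tau))\le\mathrm{Var}_\tau F+\sup_\Sigma F\cdot\mathrm{Var}_\tau\mathbf 1_{\{\psi\ge r\}}.
$$

Integrating over $r\in[-\eta,\eta]$ and using (14) and (15) completes the proof. ∎
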